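\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Universal tail bounds for first-passage-time distributions of leaky neurons driven by spike-reset coloured Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first-passage-time tail of a leaky integrate-and-fire neuron is bounded for inputs obtained by passing a Gaussian white noise through an arbitrary causal, time-invariant linear filter that is at rest when the interval begins. It is only assumed that the free membrane potential is continuous, is not deterministic, and has variance at most $t^{2H+o(1)}$. The probability of not having fired by time $t$ is then at most $t^{-\theta+o(1)}$, where $\theta=\max\{1-H,\,3/16+c(H^{-1}+H^{-2})\}$ and $c>0$ is an absolute constant. For sub-threshold mean drive, power-law filters show that this is optimal apart from the value of $c$, and at $H=1/2$ the exact optimum is attained by the `eigen' noise that cancels the leak. In particular the moment of order $3/16$ of the first-passage time is finite for all these inputs, and no higher order has this property.
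\end{abstract}

\section{Introduction}
Slowly fluctuating input can keep a neuron silent for a long time, and so gives the inter-spike-interval distribution a heavy tail. The oldest example is the random walk model of Gerstein and Mandelbrot \citep{GM}, in which, without drift, the probability of not having fired decays as $t^{-1/2}$. Since the colouring of the input to a real neuron is rarely known, it is natural to ask how heavy a tail any colouring can produce.

Measuring the membrane potential from the level set by the mean drive, the leaky integrate-and-fire (IF) neuron is
\begin{equation}
    \frac{dx}{dt}=-kx+\eta(t),\qquad x(0)=x_0,\qquad k\geq0. \nonumber
\end{equation}
It fires at the first time $\tau$ at which $x$ reaches a threshold $x_c>x_0$, and $S(t)=P(\tau>t)$ is its survival function. The noise $\eta$ is the output of a causal, time-invariant linear filter, which is at rest at time $0$ and is driven by a white noise $dW/dt$. If each spike resets the filter together with the membrane, $\tau$ is the inter-spike-interval. Writing $g$ for the impulse response of filter and membrane combined,
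\begin{equation}\label{eq:model}
    x(t)=x_0e^{-kt}+X_t,\qquad X_t=\int_0^t g(t-s)\,dW_s,\qquad \nu(t):=E X_t^2=\int_0^t g^2 .
\end{equation}
A real, locally square-integrable $g$ will be called \emph{admissible} if it is not almost everywhere zero and $X$ has continuous paths. It has \emph{growth index at most $H$} if $\nu(t)\leq t^{2H+o(1)}$ as $t\to\infty$. No positivity, monotonicity or scaling of $g$ is assumed.

For coloured input, interval distributions have been approximated for the perfect IF neuron \citep{Lindner}, for long correlation times \citep{SSG}, and by level-crossing expansions \citep{Schwalger}. The starting point here is the work of Houben \citep{Houben} on the input $\sigma(dW/dt+rW)$. For $r=k$ this `eigen' noise cancels the leak in the Laplace domain, so that $g\equiv\sigma$ and $X$ is a Brownian motion. For other $r$, Houben factors out the eigen noise and approximates $S$ using the mean and variance of $x$ alone. This raises the question of what the variance does imply about $S$ when the filter is arbitrary.

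Tail exponents of first-passage times are also studied as persistence exponents \citep{AS,BMS}. For the processes (\ref{eq:model}) the closest results concern the power laws $g(t)=t^{H-1/2}$, with exponents $\theta_R(H)$. Aurzada and Dereich \citep{AD} showed that $\theta_R$ is non-increasing, and related it to the probability that a random polynomial has no real zero \citep{DPSZ}. By the evaluation of that probability \citep{PS,FTZ}, $\theta_R(H)$ tends to $3/16$ as $H\to\infty$ (see \citep{AK}). Aurzada and Kilian \citep{AK} placed $\theta_R(H)$ between multiples of $H^{-1}$ and $H^{-2}$ as $H\to0$. These results rest on self-similarity and positive correlations. Other general theories need stationarity \citep{FFM,FFMuirhead} or stationary increments \citep{Molchan,AGP,Monch}. A general filter in (\ref{eq:model}) has none of these properties.

This letter proves the following.

\begin{theorem}\label{thm:main}
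There are absolute constants $c,C>0$ such that the following holds for every $H>0$.

(a) For every admissible $g$ of growth index at most $H$, and all $k\geq0$ and $x_0<x_c$,
\begin{equation}
    S(t)\leq t^{-\theta+o(1)},\qquad 
    \theta=\max\left\{1-H,\ \frac{3}{16}+c\left(\frac1H+\frac1{H^2}\right)\right\}. \nonumber
\end{equation}

(b) If $x_c>\max(0,x_0)$ and $g(t)=t^{H-1/2}$, then $S(t)=t^{-\theta_R(H)+o(1)}$ with
\begin{equation}
    \theta_R(H)\leq\frac3{16}+C\left(\frac1H+\frac1{H^2}\right),\qquad \theta_R(1/2)=\frac12 . \nonumber
\end{equation}
\end{theorem}

Fix $k$ and $x_c>\max(0,x_0)$, and let $\Theta(H)$ be the infimum of $\liminf_{t\to\infty}\log(1/S(t))/\log t$ over all admissible filters of growth index at most $H$. The theorem gives
\begin{equation}
    \Theta(H)-\frac3{16}\asymp\frac1H+\frac1{H^2}\quad(0<H<\infty),\qquad \Theta(1/2)=\frac12 . \nonumber
\end{equation}
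Thus the eigen noise has the smallest tail exponent among all colourings whose variance grows at most linearly. The exact value of $\Theta(H)$ for $H\neq1/2$ is not determined here.

\begin{corollary}\label{cor:moments}
If $g$ is admissible and $\nu$ grows at most polynomially, then $E\tau^{3/16}<\infty$. If moreover $\nu(t)=t^{o(1)}$, all moments of $\tau$ are finite. Conversely, if $p>3/16$ and $x_c>\max(0,x_0)$, then $E\tau^p=\infty$ for $g(t)=t^j$ with $j$ a sufficiently large integer.
\end{corollary}

The corollary follows from $E\tau^p=p\int_0^\infty t^{p-1}S(t)\,dt$. Section \ref{sec:eigen} proves the bound $1-H$. Section \ref{sec:arbitrary} proves the other bounds and part (b); the constant $3/16$ enters there because a Laplace transform factors the filter out of the problem. The standard Gaussian inequalities of Slepian, Sudakov and Borell are used as in \citep{LT}.

\section{Extremality of the `eigen' coloured noise}\label{sec:eigen}
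Put $a=|x_c|+|x_0|$ and
\begin{equation}
    E_T=\{X_t\leq a\text{ for all }0\leq t\leq T\},\qquad\text{so that}\quad S(T)\leq P(E_T). \nonumber
\end{equation}
Throughout, $\xi$ denotes a standard normal variable and $(\mathcal F_t)$ the filtration of $W$.

For stationary increments, survival probabilities are controlled by the growth of the expected maximum \citep{Molchan,AGP}. An inequality of this kind also holds for (\ref{eq:model}), because removing the first piece of the noise leaves a delayed copy of $X$.

\begin{proposition}\label{prop:wald}
Let $g$ be admissible, $\nu(\Delta)>0$, and $\kappa=E\big(\tfrac12\sqrt{\nu(\Delta)}\,\xi-a\big)_+>0$. Then for all integers $N\geq1$,
\begin{equation}
    \kappa\sum_{n=0}^{N-1}S(n\Delta)\leq E\max_{0\leq j\leq N}X_{j\Delta}\leq\sqrt{2\nu(N\Delta)\log(N+1)} . \nonumber
\end{equation}
In particular, $S(t)\leq t^{-(1-H)+o(1)}$ if the growth index is at most $H$.
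\end{proposition}

\begin{proof}
Let $\bar X_n=\max_{0\leq j\leq n}X_{j\Delta}$. Split $X_{j\Delta}=A_j+B_j$ into the contributions of the noise before and after time $\Delta$. The two sequences are independent, $B_1=0$, and $(B_{j+1})_{j\geq0}$ has the law of $(X_{j\Delta})_{j\geq0}$. So $\bar B=\max_{1\leq j\leq n+1}B_j$ has the law of $\bar X_n$. Let $J$ be the first index attaining $\bar B$. Using the indices $0$, $1$ and $J$ gives $\bar X_{n+1}\geq\max(0,A_1,\bar B+A_J)$, that is
\begin{equation}
    \bar X_{n+1}-\bar B-A_J\geq\max\left\{(-A_J-\bar B)_+,\ (A_1-A_J-\bar B)_+\right\}. \nonumber
\end{equation}
Given $B$, the variables $A_J$ and $A_1-A_J$ are centred Gaussian. Their sum has variance $\nu(\Delta)$, so one of them has standard deviation at least $\frac12\sqrt{\nu(\Delta)}$. Taking expectations,
\begin{equation}
    E\bar X_{n+1}-E\bar X_n\geq\kappa P(\bar B\leq a)\geq\kappa S(n\Delta). \nonumber
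\end{equation}
Summing over $n$ gives the first inequality, and the second is the usual bound for a maximum of Gaussian variables. The last claim follows since $S$ is non-increasing.
\end{proof}

For the eigen noise $X=\sigma W$. If $x_c>\max(0,x_0)$, the boundary $x_c-x_0e^{-kt}$ lies between two positive constants, and the reflection principle gives $S(t)\asymp t^{-1/2}$. Hence $\Theta(1/2)=\theta_R(1/2)=1/2$.

\section{Bounds for arbitrarily coloured noise}\label{sec:arbitrary}
Let $g$ be admissible with growth index at most $H$. Two normalisations are used in sections \ref{sec:factor}--\ref{sec:slow}. First, $X_t$ is replaced by $\int_{t-1}^tX_s\,ds$, with $X=0$ at negative times. This replaces $g$ by $g*1_{[0,1]}$, which is not zero. It enlarges $E_T$ and does not increase $\nu$. The new process is continuously differentiable, with $E(X_t')^2\leq t^{2H+o(1)}$. Second, time and voltage are rescaled, and $a$ is increased, so that
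\begin{equation}
    \nu(1)=1,\qquad a\geq1. \nonumber
\end{equation}
It suffices to bound the exponent of $P(E_T)$ for this process and integer $T$. Its expected maximum satisfies
\begin{equation}\label{eq:M}
    M(T):=E\max_{[0,T]}X\leq T^{H+o(1)},\qquad M(T)\to\infty .
\end{equation}
Indeed the maximum exceeds that over a grid of spacing $1/T$ by at most $T^{-1/2}\|X'\|_{L^2[0,T]}$. The divergence follows from Sudakov's inequality, as $E(X_i-X_j)^2\geq1$ for distinct integers $i,j\geq0$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. How large $T$ must be may depend on $g$, $a$ and $H$. The following device is taken from the smoothing lemma of \citep{FFM}.

\begin{lemma}\label{lem:average}
Let $\zeta$ be a continuous Gaussian process on a compact interval. Let $b_s$, $0\leq s\leq L$, be a bounded, jointly measurable family of functions with $P(\zeta\leq b_s\text{ everywhere})\geq p$ for each $s$. If $\bar b=L^{-1}\int_0^Lb_s\,ds$ is continuous, then $P(\zeta\leq\bar b\text{ everywhere})\geq p$.
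\end{lemma}

\begin{proof}
On a finite set of times, the distribution function of $\zeta$ is upper semi-continuous and log-concave \citep{Prekopa}. The set on which it is at least $p$ is therefore closed and convex, so it contains $\bar b$. Let the finite set increase to a dense one.
\end{proof}

\subsection{Factoring out the filter}\label{sec:factor}
For $\operatorname{Re}z>0$ let $\widetilde g(z)=\int_0^\infty e^{-zt}g(t)\,dt$ and $w(z)=\int_0^\infty e^{-zt}dW_t$. By the stochastic Fubini theorem and continuity in $z$, almost surely
\begin{equation}\label{eq:laplace}
    \int_0^\infty e^{-zt}X_t\,dt=\widetilde g(z)\,w(z)\qquad(\operatorname{Re}z>0).
\end{equation}
Put $\lambda_0=(\log T)^3/T$, $\lambda_1=(\log T)^{-3}$ and
\begin{equation}
    F(z)=\int_0^Te^{-zt}(a-X_t)\,dt . \nonumber
\end{equation}
On $E_T$ this is the Laplace transform of a non-negative function. The next lemma says that a surviving path stays, on average, so far below the threshold that $a$ can be neglected.

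\begin{lemma}\label{lem:repulsion}
There is an event $E_T'\subset E_T$ with $P(E_T\setminus E_T')\leq T^{-2+o(1)}$ on which, whenever $\operatorname{Re}z=\lambda\in[\lambda_0,\lambda_1]$,
\begin{equation}\label{eq:F}
    20a/\lambda\leq F(\lambda)\leq T^{H+3},\qquad |F(z)+\widetilde g(z)w(z)|\leq F(\lambda)/10 .
\end{equation}
\end{lemma}

\begin{proof}
Let $b=60a$. For small enough $\alpha\in(0,1]$, depending on $a$,
\begin{equation}
    E\left[e^{\alpha(\xi+q+b)};\ \xi+q\leq a\right]\leq1\qquad\text{for all real }q. \nonumber
\end{equation}
Indeed the left side is at most $e^{-\alpha+\alpha^2/2}$ if $q\leq-b-1$, and at most $e^{\alpha(a+b)}P(\xi\leq a+b+1)$ otherwise. Given $\mathcal F_{t-1}$, the variable $X_t$ is normal with variance $1$. Successive conditioning thus gives
\begin{equation}
    E\Big[\exp\Big(\alpha\sum_{j=1}^{i-1}(X_{j+s}+b)\Big);\ E_T\Big]\leq1 \nonumber
\end{equation}
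for integers $1\leq i\leq T$ and $s\in[0,1]$. By Jensen's inequality in $s$, the sum can be replaced by $\int_1^i(X_t+b)\,dt$. Hence, outside a subset of $E_T$ of probability at most $Te^{-\alpha\log^2T}$, all these integrals are at most $\log^2T$. Since $X\leq a$, it follows for large $T$ that $\int_0^t(a-X)\geq bt-2\log^2T$ for all $t\leq T$. Therefore
\begin{equation}
    F(\lambda)\geq e^{-1}\int_0^{1/\lambda}(a-X_t)\,dt\geq20a/\lambda . \nonumber
\end{equation}
By Markov's inequality, $\int_0^T|a-X|\leq T^{H+3}$ and $\int_T^\infty e^{-\lambda_0t}|X_t|\,dt\leq1$ outside an event of probability at most $T^{-2+o(1)}$. The first gives the upper bound on $F$. The second and (\ref{eq:laplace}) give $|F(z)+\widetilde g(z)w(z)|\leq a/\lambda+1\leq2a/\lambda$.
\end{proof}

As $|F(z)|\leq F(\lambda)$, on $E_T'$ we have
\begin{equation}\label{eq:key}
    \widetilde g(\lambda)w(\lambda)<0,\qquad|\widetilde g(z)w(z)|\leq2|\widetilde g(\lambda)w(\lambda)|\qquad(\operatorname{Re}z=\lambda\in[\lambda_0,\lambda_1]).
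\end{equation}
We may assume that $E_T'$ is not empty. Then $\widetilde g$ has a constant sign $-\varsigma$ on $[\lambda_0,\lambda_1]$. Define
\begin{equation}
    Y(u)=\varsigma\sqrt{2\lambda}\,w(\lambda),\qquad\lambda=\lambda_1e^{-u},\qquad n=\left\lfloor\log\frac{\lambda_1}{2\lambda_0}\right\rfloor\sim\log T. \nonumber
\end{equation}
This is a stationary Gaussian process with covariance $\rho(u)=\sech(u/2)$, whatever the filter. It is the process associated with random polynomials in \citep{DPSZ}, and
\begin{equation}\label{eq:316}
    P(Y\geq0\text{ on }[0,n])=e^{-(3/16+o(1))n},
\end{equation}
as found by Poplavskyi and Schehr \citep{PS}; see FitzGerald, Tribe and Zaboronski \citep{FTZ} for a proof. By (\ref{eq:key}), $Y>0$ on $[0,n]$ on the event $E_T'$. This already shows that $P(E_T)\leq T^{-3/16+o(1)}$.

\subsection{The excess over $3/16$}\label{sec:fast}
The second inequality in (\ref{eq:key}), used at an angle of order $H^{-1/2}$ from the real axis, keeps $Y$ away from zero by an amount of order $1/H$ on much of $[0,n]$. This gives the following improvement.

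\begin{proposition}\label{prop:fast}
$P(E_T)\leq T^{-3/16-c/(H+3)+o(1)}$.
\end{proposition}

Fix $y=(30(H+3))^{-1/2}$ and define, again with $\lambda=\lambda_1e^{-u}$,
\begin{equation}
    Z(u)=(Z_1,Z_2)(u)=\varsigma\sqrt{2\lambda}\int_0^\infty e^{-\lambda t}\left(\frac{\sin y\lambda t}{y},\ \frac{1-\cos y\lambda t}{y^2}\right)dW_t , \nonumber
\end{equation}
so that
\begin{equation}\label{eq:complex}
    \varsigma\sqrt{2\lambda}\,w(\lambda+iy\lambda)=Y-y^2Z_2-iyZ_1 .
\end{equation}
The process $V=(Y,Z)$ is smooth and stationary, and has two properties uniformly in $y\in(0,1]$. First, every component of $V$, $V'$ and $V''$ has the form $\sqrt\lambda\int f(\lambda t)\,dW_t$ with $|f(x)|\leq Ce^{-x/2}$. So all covariances between such components at $u$ and $v$ are at most $Ce^{-|u-v|/2}$ in absolute value. Second, the covariance matrix of $V(u)$ is at least $cI$. This follows by compactness, because $1$, $\sin(yx)/y$ and $(1-\cos yx)/y^2$ are linearly independent, as are their limits at $y=0$.

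For $0\leq j<n$ and $u\in[j,j+1]$ put
\begin{equation}
    Z^j(u)=Z(u)-\frac{E[Z(u)Y(j)]}{\rho(u-j)}\,Y(u), \nonumber
\end{equation}
which is uncorrelated with $Y(j)$, and let
\begin{equation}
    d_j=\min_{[j,j+1]}|Z^j|,\qquad K_j=\max_{[j,j+1]}(|V|+|V'|). \nonumber
\end{equation}

\begin{lemma}\label{lem:typical}
There are absolute constants $\Lambda\geq1$ and $\delta_0\in(0,1)$, and for each $\varepsilon\in(0,1)$ a number $\delta\in(0,1)$ depending only on $\varepsilon$, such that with probability at least $1-3e^{-2n}$:

(i) $\sum_jK_j^2\leq\Lambda n$;

(ii) the set $\{u\in[0,n]:|Y(u)|<\delta_0\}$ has measure at most $n/10$;

(iii) at most $\varepsilon n$ indices $j$ have $d_j<2\delta$.
\end{lemma}

\begin{proof}
(i) The sum is at most $C\int_0^n(|V|^2+|V'|^2+|V''|^2)$. This is the squared norm of a Gaussian vector whose covariance operator has trace at most $Cn$ and norm at most $C$. Hence $E\exp(c\sum K_j^2)\leq e^n$, and Markov's inequality applies.

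(ii) The spectral density $\sech(\pi\omega)$ of $Y$ is bounded below on $[-\pi,\pi]$. So for each $s$ the vector $(Y(j+s))_j$ is the sum of a vector of independent $N(0,c)$ variables and an independent Gaussian vector. For small $\delta_0$ this gives
\begin{equation}
    E\exp\Big(30\sum_j1\{|Y(j+s)|<\delta_0\}\Big)\leq(1+C\delta_0)^n\leq e^n. \nonumber
\end{equation}
Now use Jensen's inequality in $s\in[0,1]$, and then Markov's.

(iii) The covariance matrix of $Z^j(u)$ is at least $cI$. By the decay of covariances there is an absolute integer $R$ such that, if the elements of $J$ are at least $R$ apart and $u_j\in[j,j+1]$, the whole vector $(Z^j(u_j))_{j\in J}$ has covariance at least $cI/2$. All its two-dimensional entries then have norm at most $3\delta$ with probability at most $(C\delta^2)^{|J|}$.

Suppose that (i) holds and (iii) fails, and let $K=\sqrt{2\Lambda/\varepsilon}$. At least $\varepsilon n/2$ indices have both $d_j<2\delta$ and $K_j\leq K$. Among them there is a set $J$ as above with $|J|=\lceil\varepsilon n/(2R)\rceil$. For $j\in J$ we have $|(Z^j)'|\leq CK$, so $|Z^j|\leq3\delta$ at one of at most $CK/\delta$ fixed grid points. A union bound over $J$ and the grid points gives probability at most $2^n(CK\delta)^{\lceil\varepsilon n/(2R)\rceil}$. This is at most $e^{-2n}$ for small $\delta$.
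\end{proof}

\begin{lemma}\label{lem:barrier}
There are absolute constants $c_1,\gamma_0>0$ such that, for fixed $0<\gamma\leq\gamma_0$ and uniformly over closed sets $G\subset[0,n]$ of measure at least $0.7n$,
\begin{equation}
    P(Y\geq\gamma1_G\text{ on }[0,n])\leq e^{-(3/16+c_1\gamma+o(1))n}. \nonumber
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\int|v|\rho(v)\,dv$, $L=4D\sqrt\Lambda/\delta_0$ and $U=[0,n-L]$. The function $b(u)=L^{-1}\int_0^L1_G(u+s)\,ds$ takes values in $[0,1]$, is $1/L$-Lipschitz, and has $\int_Ub\geq0.7n-L$. By stationarity and Lemma \ref{lem:average}, applied to $-Y$, it suffices to bound the probability of $\mathcal K=\{Y\geq\gamma b\text{ on }U\}$.

Put $f=(b-D/L)1_U/(2\pi)$. We have $\int\rho=2\pi$ and, for large $n$, $\rho*1_U\geq1$ on $U$. With the Lipschitz bound this gives $\rho*f\leq b$ on $U$. Also $\int f\,(\rho*f)\leq n$. By the Cameron--Martin formula,
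\begin{align}
    P(Y\geq0\text{ on }U)&\geq P(Y+\gamma\,\rho*f\geq\gamma b\text{ on }U)\nonumber\\
    &\geq E\Big[\exp\Big(\gamma\int fY-\gamma^2n/2\Big);\ \mathcal K\Big]. \nonumber
\end{align}
Where $\mathcal K$, (i) and (ii) hold, and $n$ is large,
\begin{equation}
    2\pi\int fY\geq\delta_0(0.6n-L)-\frac DL\sqrt\Lambda\,n\geq\frac{\delta_0n}4 . \nonumber
\end{equation}
Hence $P(\mathcal K)\leq3e^{-2n}+e^{-\gamma\delta_0n/(8\pi)+\gamma^2n/2}P(Y\geq0\text{ on }U)$, and (\ref{eq:316}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
Choose an absolute $\varepsilon$ with $\sqrt{\varepsilon\Lambda}\leq c_1/8$, so that $\delta$ is absolute too. Let $\mathcal A$ be the part of $E_T'$ on which (i)--(iii) hold. Then $P(E_T)\leq P(\mathcal A)+T^{-2+o(1)}$, and we may assume that $\mathcal A$ is not empty.

\emph{Step 1: one surviving path constrains the filter.} Fix a path in $\mathcal A$ and mark its functionals by a star. The number $v(\lambda)=(\log F^*)''(\lambda)$ is the variance of the probability density proportional to $e^{-\lambda t}(a-X_t^*)$ on $[0,T]$. Therefore, with $z=\lambda+iy\lambda$,
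\begin{equation}\label{eq:char}
    |F^*(z)|\geq F^*(\lambda)\left(1-y^2\lambda^2v(\lambda)/2\right).
\end{equation}
Since $F^*$ is decreasing, integration by parts and (\ref{eq:F}) give, for large $T$,
\begin{equation}
    \int_0^n\lambda^2v\,du\leq2\int_{\lambda_0}^{\lambda_1}(\lambda-\lambda_0)v\,d\lambda\leq2\log\frac{F^*(\lambda_0)}{F^*(\lambda_1)}\leq3(H+3)n . \nonumber
\end{equation}
Let $G$ be the closed set of $u\in[0,n]$ at which
\begin{equation}
    y^2\lambda^2v(\lambda)\leq1,\qquad Y^*(u)\geq\delta_0,\qquad|V^*(u)|^2\leq10\Lambda . \nonumber
\end{equation}
Each condition fails on a set of measure at most $n/10$, so $G$ has measure at least $0.7n$. On $G$, (\ref{eq:char}) and (\ref{eq:F}) give $|\widetilde g(z)w^*(z)|\geq\frac13|\widetilde g(\lambda)w^*(\lambda)|$, and (\ref{eq:complex}) gives $|w^*(z)|\leq C|w^*(\lambda)|$. Hence
\begin{equation}
    |\widetilde g(\lambda+iy\lambda)|\geq c\,|\widetilde g(\lambda)|\qquad(u\in G). \nonumber
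\end{equation}
The set $G$ and this inequality are deterministic. Inserting the inequality in (\ref{eq:key}) and using (\ref{eq:complex}) shows that \emph{every} path in $\mathcal A$ satisfies $y^2|Z|\leq CY$ on $G$. So, for an absolute $C_1$,
\begin{equation}\label{eq:cone}
    Y\geq0\text{ on }[0,n],\qquad y^2d_j\leq C_1Y(u)\quad\text{for all }j\text{ and }u\in G\cap[j,j+1].
\end{equation}
Let $\mathcal A'\supset\mathcal A$ be the event that (i), (iii) and (\ref{eq:cone}) hold. It depends only on $V$.

\emph{Step 2: the random barrier in (\ref{eq:cone}) is made deterministic.} Let $Q=(\rho(i-j))_{0\leq i,j<n}$ and $s=Q^{-1}(Y(j))_{j}$. The vector $s$ has density proportional to $\exp(-s^{\top}Qs/2)$, and Gaussian regression gives
\begin{equation}
    V(u)=V^\perp(u)+\sum_is_i\,E[V(u)Y(i)], \nonumber
\end{equation}
with $V^\perp$ independent of $s$. For fixed $V^\perp$ consider the map
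\begin{equation}
    \Phi(s)=s+2\gamma\beta(s),\qquad\beta_j=\min\{1,(2-d_j/\delta)_+\},\qquad\gamma=c_2y^2, \nonumber
\end{equation}
where $c_2\leq\min(\gamma_0,\delta/C_1)$ is a small absolute constant. The map raises $Y(u)$ by $2\gamma\sum_j\beta_j\rho(u-j)\geq0$. Take a path in $\mathcal A'$ and $u\in G\cap[j,j+1]$. If $d_j\leq\delta$, then $\beta_j=1$ and $Y(u)$ is raised by at least $2\gamma\rho(1)\geq\gamma$. If $d_j>\delta$, then $Y(u)\geq\gamma$ already, by (\ref{eq:cone}). Thus $\Phi$ maps $\mathcal A'$ into $\mathcal B=\{Y\geq\gamma1_G\text{ on }[0,n]\}$.

Each $\beta_j$ is Lipschitz in $s$, with $|\partial_i\beta_j|\leq Ce^{-|i-j|/2}$. Moreover $\partial_j\beta_j=0$, since $Z^j$ is uncorrelated with $Y(j)$. For small $c_2$ the matrix $2\gamma\nabla\beta$ thus has norm at most $1/2$ and trace zero. So $\Phi$ is injective and, almost everywhere,
\begin{equation}
    \log\det\nabla\Phi\geq-\|2\gamma\nabla\beta\|_{\mathrm{HS}}^2\geq-C\gamma^2n . \nonumber
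\end{equation}
On $\mathcal A'$, by (i), (iii) and the Cauchy--Schwarz inequality, the logarithm of the density of $s$ decreases under $\Phi$ by
\begin{equation}
    2\gamma\sum_j\beta_jY(j)+2\gamma^2\beta^{\top}Q\beta\leq2\gamma\sqrt{\varepsilon\Lambda}\,n+C\gamma^2n . \nonumber
\end{equation}
Changing variables and integrating over $V^\perp$ gives $P(\mathcal A')\leq e^{(c_1\gamma/4+C\gamma^2)n}P(\mathcal B)$. Take $c_2$ so small that $C\gamma\leq c_1/4$. Lemma \ref{lem:barrier} then yields $P(\mathcal A)\leq e^{-(3/16+c_1\gamma/2+o(1))n}$, which is the claim.
\end{proof}

\subsection{Slowly growing variance}\label{sec:slow}
For small $H$ a different mechanism dominates. A surviving path must lie below the threshold by an amount comparable to $M(t)$. If the noise can produce such a displacement cheaply, then $M$ grows by a definite factor on each dyadic scale, and this is limited by (\ref{eq:M}).

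\begin{proposition}\label{prop:slow}
There are absolute constants $c_0,H_0>0$, with $H_0^2\leq c_0\leq1$, such that $P(E_T)\leq T^{-c_0/H^2+o(1)}$ whenever $H\leq H_0$.
\end{proposition}

Write $\avg$ for the average over an interval. Call a block $[t,t+2\ell]$ \emph{shallow} if $X\leq a$ on it and $\avg(a-X)<M(\ell)/4$ there.

\begin{lemma}\label{lem:shallow}
Given $\mathcal F_t$, the block $[t,t+2\ell]$ is shallow with probability at most $0.9$.
\end{lemma}

\begin{proof}
Given $\mathcal F_t$, we have $a-X_{t+\cdot}=b-\hat X$, with $b$ a fixed continuous function and $\hat X$ a copy of $X$. We may assume that $P(\hat X\leq b\text{ on }[0,2\ell])>0.9$, which forces $b\geq0$ there.

For $s\in[0,\ell]$ split $\hat X=A+B$ into the contributions of the noise before and after $s$. As $-A+B$ has the same law as $A+B$, both lie below $b$, and hence so does $B$, with probability at least $0.8$. Since $B_{s+\cdot}$ is a copy of $X$, this gives $P(X\leq b(\cdot+s)\text{ on }[0,\ell])\geq0.8$. Lemma \ref{lem:average} and $b\geq0$ now yield
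\begin{equation}
    P\Big(\max_{[0,\ell]}X\leq q\Big)\geq0.8,\qquad q=2\avg_{[0,2\ell]}b . \nonumber
\end{equation}
So $q\geq0.8\sqrt{\nu(\ell)}$, and Borell's inequality gives $M(\ell)\leq q+\sqrt{\nu(\ell)/(2\pi)}\leq2q$. Thus $\avg b\geq M(\ell)/4$. The block can then be shallow only if $\avg\hat X>0$, which has probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $1\leq\theta\leq H^{-2}$, and suppose that $P(E_T)\geq T^{-\theta}$ for arbitrarily large $T=2^N$. We show that, if $H$ is below an absolute constant, $\theta\geq2c_0/H^2$ for an absolute $c_0\leq1$. The choice $\theta=c_0/H^2$ then gives a contradiction, and monotonicity in $T$ gives the proposition.

Write $M_j=M(2^j)$, and let $m$ be the least integer with $2^m\geq10^5\theta$. A \emph{scale} is an integer $j\in[N/2,N-2]$; for large $N$ there are $N'\geq N/3$ of them.

\emph{Step 1: depth of the conditional mean.} Divide $[2^j,2^{j+1}]$ into $2^m$ equal blocks, and call the scale $j$ shallow if at least $95\%$ of its blocks are. By Lemma \ref{lem:shallow} and Hoeffding's inequality, this has probability at most $\exp(-2^m/200)$ given $\mathcal F_{2^j}$. So the probability that at least $N'/20$ scales are shallow is at most $2^Ne^{-8\theta N}=o(P(E_T))$. Given $E_T$, the expected number of shallow scales is thus at most $N'/10$ for large $N$. Hence at least $80\%$ of the scales are shallow with conditional probability at most $1/2$.

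Put $h(t)=-E[X_t\mid E_T]$. As $a-X\geq0$ on $E_T$, we have $a+h\geq0$ on $[0,T]$, and on these scales
\begin{equation}\label{eq:depth}
    \avg_{[2^j,2^{j+1}]}(a+h)\geq M_{j-m-1}/160 .
\end{equation}

\emph{Step 2: cost of the conditional mean.} Define $\psi\in L^2[0,T]$ by $\int\psi f=-E[\int f\,dW\mid E_T]$ for all $f\in L^2[0,T]$. Then $h=g*\psi$ on $[0,T]$. Jensen's inequality, applied to $\exp(-\int\psi\,dW)$ given $E_T$, shows that $\|\psi\|^2\leq2\log(1/P(E_T))\leq2\theta N$. Let
\begin{equation}
    \phi_j(t)=2^{-j}\int_0^t\psi,\qquad\kappa_j^2=\int_0^{3\cdot2^j}\phi_j^2 . \nonumber
\end{equation}
Hardy's inequality gives $\sum_j\kappa_j^2\leq48\|\psi\|^2$, so $\kappa_j^2\leq C\theta$ on at least $80\%$ of the scales. Furthermore $g*\phi_j(t)=2^{-j}\int_0^th$. Where (\ref{eq:depth}) holds, and $N$ is large, (\ref{eq:M}) therefore gives
\begin{equation}\label{eq:push}
    g*\phi_j\geq M_{j-m-1}/160-3a\geq M_{j-m-1}/200\qquad\text{on }[2\cdot2^j,3\cdot2^j].
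\end{equation}

\emph{Step 3: growth of the maximum.} At least $60\%$ of the scales satisfy both (\ref{eq:push}) and $\kappa_j^2\leq C\theta$. Take one of them and put $\ell=2^j$. Let $U_1$ and $U_2$ be the maxima of the unconditioned process $X$ over $[0,\ell]$ and $[3\ell,4\ell]$. Then $EU_1=M_j$, and $EU_2\geq M_j$ by Jensen's inequality applied to the noise before time $3\ell$.

Regress $X$ on the standard normal variable $\xi=\kappa_j^{-1}\int_\ell^{4\ell}\phi_j(s-\ell)\,dW_s$, and fix the residual. Then $U_1$ does not depend on $\xi$, while by (\ref{eq:push}) $U_2$ increases in $\xi$ with slope at least $\mu=M_{j-m-1}/(200\kappa_j)$. Hence $E|U_2-U_1|\geq\mu\inf_qE|\xi-q|=\mu\sqrt{2/\pi}$, and
\begin{equation}\label{eq:growth}
    M_{j+2}\geq\tfrac12E(U_1+U_2)+\tfrac12E|U_2-U_1|\geq M_j+c\,\theta^{-1/2}M_{j-m-1}.
\end{equation}

For large $N$, (\ref{eq:M}) gives $1\leq M_i\leq2^{2HN}$ for all the indices $i$ involved. So $\sum_j\log_2(M_j/M_{j-m-1})\leq2(m+1)HN$. Since $m\leq18+2\log_2(1/H)$, this is at most $N'/10$ when $H$ is small. Thus $M_{j-m-1}\geq M_j/2$ on at least $90\%$ of the scales. By (\ref{eq:growth}), $M_{j+2}\geq(1+c\theta^{-1/2})M_j$ on at least half of the scales. Summing logarithms gives $4HN\geq cN\theta^{-1/2}$, as required.
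\end{proof}

\subsection{Power-law filters and proof of Theorem \ref{thm:main}}
In part (a), the exponent $1-H$ is Proposition \ref{prop:wald}. For $H\geq H_0$ the other exponent follows from Proposition \ref{prop:fast}, since then $1/(H+3)\geq c(H^{-1}+H^{-2})$. For $H\leq H_0$ it follows from Proposition \ref{prop:slow}, since then $c_0H^{-2}\geq\frac3{16}+\frac{c_0}4(H^{-1}+H^{-2})$.

For part (b) let $g(t)=t^{H-1/2}$. The boundary lies between two positive constants, so by self-similarity $S(t)$ has the same exponent as $P(X\leq1\text{ on }[0,t])$. The following facts are taken from \citep{AD,AK}. This exponent $\theta_R(H)$ exists. It is at most $196/H^2$ for $H<1/2$, and at most $1/2$ for $H\geq1/2$. It equals the exponential decay rate, as $n\to\infty$, of the probability that the centred stationary Gaussian process with correlation
\begin{equation}
    \rho_H(u)=\frac{4H}{1+2H}\,e^{-u/2}\,{}_2F_1\!\left(1,\tfrac12-H;\tfrac32+H;e^{-u}\right),\qquad u\geq0, \nonumber
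\end{equation}
stays negative on $[0,n]$.

It remains to treat $H\geq2$. The quadratic transformation
\begin{equation}
    {}_2F_1(1,b;2-b;x)=\frac1{1+x}\,{}_2F_1\!\left(\tfrac12,1;2-b;\frac{4x}{(1+x)^2}\right),\qquad0\leq x<1, \nonumber
\end{equation}
turns the correlation into
\begin{equation}
    \rho_H=\frac{2H}{1+2H}\,\rho\;{}_2F_1\!\left(\tfrac12,1;H+\tfrac32;\rho^2\right)=\sum_{j\geq0}p_j\,\rho^{2j+1},\qquad p_j>0. \nonumber
\end{equation}
Gauss's summation formula gives $\sum p_j=1$ and $\sum(2j+1)p_j=H/(H-1)$. By Jensen's inequality and the convexity of $\log\cosh$,
\begin{equation}
    \rho_H(u)\geq\rho(u)^{H/(H-1)}\geq\rho\!\left(\frac{Hu}{H-1}\right). \nonumber
\end{equation}
Slepian's inequality and (\ref{eq:316}) now give $\theta_R(H)\leq\frac3{16}\cdot\frac H{H-1}\leq\frac3{16}+\frac3{8H}$. This completes the proof. \qed

\section{Discussion}
For the spike-reset inputs (\ref{eq:model}), the growth of the variance limits how heavy the first-passage-time tail can be, but it does not determine the tail. The filter $g(t)=\sqrt2\cos t$ has $\nu(t)\sim t$, like the eigen noise. Yet $X_t+X_{t+\pi}$ depends only on the noise in $[t,t+\pi]$ and must stay below $2a$, so $S$ decays exponentially. The variance-based approximation of \citep{Houben} has a tail of order $\nu(t)^{-1/2}$ when $x_c>0$. For the filters with $r>0$ considered there, this has the extremal exponent $1/2$. If the approximation were applied to any filter with $\nu(t)=t^{2H+o(1)}$ and $H<1/2$, Proposition \ref{prop:wald} shows that it would overestimate the tail by a power of $t$.

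Neither the growth condition nor the reset can simply be dropped. For $g(t)=e^t$ and $x_c>\max(0,x_0)$ the neuron has a positive probability of never firing. If $X$ is a fractional Brownian motion, which retains the noise from before time $0$, the exponent is $1-H$ \citep{Molchan} and is arbitrarily small for $H$ near $1$. This bears on the question, raised in \citep{Houben}, of whether the filtering takes place inside the neuron and is erased by the spike. An interval distribution with an infinite moment of order $3/16$ excludes every model (\ref{eq:model}) of polynomial growth.

A single noise source was assumed. With finitely many independent sources, each with its own filter, the proofs of Propositions \ref{prop:wald} and \ref{prop:slow} and of Lemma \ref{lem:repulsion} apply with vector-valued $g$. The correlation of the transform (\ref{eq:laplace}) on the real axis is then at most $\rho$, so Slepian's inequality still gives $S(t)\leq t^{-3/16+o(1)}$. The excess of order $1/H$ has been proved for one source only.

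What remains open is whether $\Theta(H)=\theta_R(H)$ for every $H$, that is, whether the power-law filters are always exactly extremal. Theorem \ref{thm:main} proves this at $H=1/2$, and shows for all $H$ that the excesses of the two exponents over $3/16$ agree up to an absolute factor.

\end{document}
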